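\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tr}{\operatorname{tr}}

\title{A Minimax Optimal Data-dependent Early Stopping Rule\\ for the Bounded $L_1$-loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow should be stopped when its population loss is smallest, but only the training
sample is available to decide when. Hoang, Berret, Bruneau and Fribourg gave an analytic stopping
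time for linear models, and proved that it is a lower estimate of the first local minimum of a
Rademacher bound on the $L_1$-loss. We give an analytic stopping time that competes with the
global minimum of the population loss itself. It needs one diagonalization of the Gram matrix,
no training run and no validation set. For the $L_1$-loss capped at a bound $M$ on the outputs,
its excess loss over stopping at time $t$ is at most $(1+o(1))Md(t)/n+\widetilde O(M/\sqrt n)$
with high probability, where $d(t)$ is the number of degrees of freedom. Nothing is assumed about
the inputs, and their dimension $m$ may exceed the sample size $n$. No rule can lower the
constant $1$. The minimax regret of early stopping at high confidence is thus
$M(\min(m,n)/n+1/\sqrt n)$, up to logarithms in the second term. We also show that the gap between
population and empirical loss is $O(M(d(t)/n)^{2/3})+\widetilde O(M/\sqrt n)$, and that the
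exponent $2/3$ is optimal.
\end{abstract}

\section{Introduction}

Let $S$ be a sample of $n$ input/output pairs from an unknown distribution $\D$, and let a linear
model with $m$ parameters be fitted to $S$ by gradient flow (GF). At time $t$ the model has an
empirical loss $L_S(t)$, which is observed, and a population loss $L_\D(t)$, which is not. An
\emph{early stopping rule} chooses a time from $S$ alone. Its \emph{regret} is the difference
between the population loss at that time and at the best time.

\citet{HBBF} look for a rule that can be computed without running GF and that does not rely on a
model for $\D$. They replace the $L_1$ population loss by a bound $L_\D^*$ obtained from
Rademacher complexity. Their main result is that an explicit time $t^+$ satisfies $t^+\le t^*$,
with equality under a sign condition, where $t^*$ is the first local minimum of $L_\D^*$. This
does not control the regret, which can be close to $1/2$ for a loss bounded by $1$, even with
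$m=2$ (Example~\ref{ex:fail}). They also report that the method fails when $m>n$.

We keep both of their requirements and control the regret. Let $\lambda_1,\dots,\lambda_n$ be the
eigenvalues of the Gram matrix and $d(t)=\sum_k t\lambda_k/(1+t\lambda_k)$. For the $L_1$-loss
capped at $M$, and any fixed $\eta\in(0,1]$, we construct a time $\hat t$ such that with high
probability
\begin{equation}\label{eq:intro}
L_\D(\hat t)\le\min_{t}\Big\{L_\D(t)+(1+2\eta)\frac{Md(t)}n\Big\}
+\widetilde O\Big(\frac M{\sqrt n}\Big)
\end{equation}
(Proposition~\ref{prop:main}). The minimum ranges over $t=0$, $t=\infty$ and all
$t\in[e^{-n},e^n]$. The only assumption is $|y|\le M$. Conversely, no rule satisfies
\eqref{eq:intro} with a constant below $1$ in place of $1+2\eta$, and no rule has regret
$o(M/\sqrt n)$ (Proposition~\ref{prop:lower}). This determines the minimax regret for all $m$ and
$n$, up to logarithms (Corollary~\ref{cor:minimax}). We also find the worst-case order of
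$L_\D-L_S$ as a function of $d(t)/n$ (Proposition~\ref{prop:gap} and Example~\ref{ex:sharp}).
The propositions are proved in the Appendix.

\subsection*{Comparison with related work}

The closest guarantees for data-dependent stopping times rest on a model for the data.
\citet{RWY} obtain minimax rates in well-specified kernel regression. \citet{Yao} prove asymptotic
optimality of a restricted likelihood rule under i.i.d.\ additive errors and regularity
conditions. For $m\asymp n$, \citet{BT} estimate the risk of the iterates at rate $1/\sqrt n$ in
the Gaussian linear model. \citet{PWT} show that leave-one-out cross-validation has vanishing
regret on horizons $t=O(1/n)$, for inputs that are linear images of independent variables
satisfying a transport inequality. These works cover the unbounded quadratic loss, which we do not.
Our bound is non-asymptotic, holds for every input distribution and extends to $t=\infty$. It also
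gives vanishing regret on the horizons of \citet{PWT} (Example~\ref{ex:high}), while
Proposition~\ref{prop:lower} shows that this is impossible on the whole path without assumptions.

Assumption-free bounds usually come from uniform convergence \citep{BM} or uniform stability
\citep{FV,BKZ,NN}. The first gives a gap of order $\sqrt{d/n}$ in dimension $d$. The second is
not available here, since one point may change the predictions by $M$. A validation set controls
the flow trained on the remaining points, which is a different benchmark.

We use several known ideas. Our criterion combines deleted residuals \citep{Allen} with a penalty
of the type of \citet{Mallows}. Discounting points by their leverage goes back to \citet{FW}, and
contour integrals were applied to GF by \citet{LC}. The proof of the upper bound uses the
reweighting of \citet{Cohen}, the exponential moment argument of \citet{Chatterjee}, and a
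randomized form of the dyadic decomposition of \citet{FV} and \citet{BKZ}. The lower bound is
related to \citet{MLB}, who show that mixtures of noiseless linear models can imitate other
distributions when $m\gg n$, and to the ambiguous posteriors of \citet{Elder}. In our problem the
imitation has to succeed at a sample size for which GF recovers the noiseless model exactly.

\subsection*{Notation}

We write $[n]=\{1,\dots,n\}$, $I$ for the identity, $A^\dagger$ for the pseudoinverse and $\preceq$
for the positive semidefinite order. The Euclidean and operator norms are $\|\cdot\|$. The letter
$c$ denotes a positive universal constant that may change from line to line, and $\widetilde O$
hides logarithmic factors. We abbreviate $S\setminus\{i\}$ to $S\setminus i$.

\section{Preliminary Results}

\subsection{Population loss and its Rademacher bound}

Let $\D$ be any distribution on $\R^m\times[-M,M]$, and let $S=((h_i,y_i))_{i\in[n]}$ be an
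i.i.d.\ sample from $\D$. Put $\psi(v)=\min(|v|,M)$. The losses of $a\in\R^m$ are
\[
L_\D=\E_{(h,y)\sim\D}\,\psi(a^\top h-y),\qquad
L_S=\frac1n\sum_{i=1}^n\psi(v_i),\qquad v_i=a^\top h_i-y_i .
\]
\citet{HBBF} assume that $\E\|h\|^2\le C^2$ and that
\begin{equation}\label{eq:M}
|a^\top h-y|\le M\quad\text{on the domain of }\D,
\end{equation}
and they work with
\[
L_\D^*=\frac1n\sum_{i=1}^n|v_i|+\frac{2C\|a\|}{\sqrt n}.
\]
Under \eqref{eq:M} the cap is inactive, and $L_\D$ and $L_S$ are exactly their $L_1$-losses. We
assume neither \eqref{eq:M} nor a moment bound on $h$.

\subsection{Gradient flow and degrees of freedom}

Let $K\in\R^{n\times m}$ have rows $h_i^\top$, let $\mathbf y=(y_1,\dots,y_n)$, and diagonalize
$H=KK^\top=\sum_k\lambda_kP_kP_k^\top$. GF on $\frac12\|Ka-\mathbf y\|^2$, started at $0$, gives
\[
a(t)=\int_0^te^{-sK^\top K}K^\top\mathbf y\,ds,\qquad v(t)=-e^{-tH}\mathbf y,\qquad
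a(\infty)=K^\dagger\mathbf y .
\]
We write $L_\D(t)$ and $L_S(t)$ for the losses of $a(t)$; both depend on $S$. Define
\[
w_i(t)=[(I+tH)^{-1}]_{ii},\qquad
d(t)=\sum_{i=1}^n(1-w_i(t))=\sum_{k=1}^n\frac{t\lambda_k}{1+t\lambda_k}.
\]
Thus $1-w_i(t)$ is the leverage of point $i$ at ridge parameter $1/t$. We have
$d(t)\le\min(m,n)$. If the spectrum consists of $\alpha$ large eigenvalues and a bulk, a better
bound is $d(t)\le\alpha+t\sum_{k>\alpha}\lambda_k$.

\section{A Data-dependent Estimate $\hat t$ of the Optimal Stopping Time}

\subsection{Analytic form of the criterion}

Let $\mathcal C$ be the contour that comes from infinity along the ray $\arg z=-2\pi/3$, follows
the unit circle through $1$, and leaves along the ray $\arg z=2\pi/3$. For $0<t<\infty$ put
\[
G(z)=\sum_{k=1}^n\frac{z}{z+t\lambda_k}P_kP_k^\top,\qquad
u_i(t)=-\frac1{2\pi\mathrm i}\int_{\mathcal C}\frac{[G(z)\mathbf y]_i}{G(z)_{ii}}\,
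\frac{e^z}{z}\,dz .
\]
The integrand decays exponentially, and one diagonalization serves for all $i$ and $t$.

\begin{proposition}\label{prop:analytic}
The number $u_i(t)$ is the error at $(h_i,y_i)$ of the flow run for time $t$ on the other $n-1$
points. Moreover $w_i(t)=\big(1+h_i^\top(\sum_{j\ne i}h_jh_j^\top+I/t)^{-1}h_i\big)^{-1}$.
\end{proposition}

In particular $u_i$, $w_i$ and $d$ extend continuously to $t\in[0,\infty]$. Fix
$\gamma,\eta\in(0,1]$; the simplest choice is $\gamma=\eta=1$. Set
\[
\omega_i(t)=\min\Big(1,\frac{w_i(t)}\gamma\Big),\qquad
\widetilde L_S(t)=\frac1n\sum_{i=1}^n\omega_i(t)\psi(u_i(t)),\qquad
d_\gamma(t)=\sum_{i=1}^n(1-\omega_i(t)).
\]
Note that $d_\gamma\le d_1=d$. Our criterion is
\[
L^\sharp(t)=\widetilde L_S(t)+\frac Mn\big(d_\gamma(t)+\eta\,d(t)\big).
\]
It discounts the residuals of points with high leverage and charges the maximal loss $M$ for the
missing weight. Given $T\ge e$, let $\T=\{0\}\cup[1/T,T]\cup\{\infty\}$, and let $\hat t$ be the
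smallest minimizer of $L^\sharp$ on $\T$.

\subsection{Comparison of $\hat t$ with the best stopping time}

The following is our main result.

\begin{proposition}\label{prop:main}
There is a universal constant $c$ with the following property. Let $\delta\in(0,1)$ and
\[
\epsilon=\frac{cM}{\gamma^2\eta\sqrt n}\,\ln^2\frac{2n\ln T}{\delta}.
\]
For all $m,n\ge1$ and every $\D$ on $\R^m\times[-M,M]$, with probability at least $1-\delta$,
\begin{equation}\label{eq:band}
L_\D(t)-\epsilon\le L^\sharp(t)\le L_\D(t)+\frac Mn\big(d_\gamma(t)+2\eta\,d(t)\big)+\epsilon
\qquad\text{for all }t\in\T .
\end{equation}
On this event,
\begin{equation}\label{eq:oracle}
L_\D(\hat t)\le\min_{t\in\T}\Big\{L_\D(t)+\frac Mn\big(d_\gamma(t)+2\eta\,d(t)\big)\Big\}
+2\epsilon .
\end{equation}
\end{proposition}

\begin{remark}[choice of parameters]
The rule involves neither $c$ nor $\delta$. Taking $T=e^n$ instead of $T=e$ changes $\epsilon$ by
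at most a constant factor, and gives \eqref{eq:intro}. With $\gamma=\eta=1/\ln n$, the remainder
in \eqref{eq:oracle} is at most $(1+o(1))Md(t)/n+\widetilde O(M/\sqrt n)$.
\end{remark}

\begin{remark}[relation to the Rademacher bound]
Since \eqref{eq:band} is simultaneous in $t$, one may replace $\T$ by any closed data-dependent
subset, both in the definition of $\hat t$ and in \eqref{eq:oracle}. On a subset where
\eqref{eq:M} holds, this is a statement about the uncapped $L_1$-loss. Our remainder does not
involve $C\|a\|$. When $C\|a\|$ is small a norm bound may be tighter. Minimizing the smaller of
$L^\sharp+\epsilon$ and any other upper bound valid for all $t$ then retains both guarantees.
\end{remark}

\subsection{Optimality among all stopping rules}

A \emph{rule} is any measurable, possibly randomized, map from samples to $[0,\infty]$. It may use
training runs or any form of cross-validation.

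\begin{proposition}\label{prop:lower}
\emph{(a)} For each $\kappa\in[0,1)$ there is $m_0$ such that, for $m_0\le m\le n$ and every rule
$\check t$, some $\D$ on $\R^m\times[-M,M]$ gives, with probability at least $1/(60\sqrt m)$,
\[
L_\D(\check t)\ge\min_{t\in\{0,\infty\}}\Big\{L_\D(t)+\kappa\frac{Md(t)}n\Big\}
+\frac{1-\kappa}8\cdot\frac{Mm}n .
\]
\emph{(b)} For all $m,n\ge1$ and every rule $\check t$, some $\D$ on $\R^m\times[-M,M]$ gives, with
probability at least $1/10$,
\[
L_\D(\check t)\ge\min_{t\in\{0,\infty\}}L_\D(t)+\frac M{16\sqrt n}.
\]
\end{proposition}

When $m$ exceeds $\sqrt n$ by a power of $n$, the last term in (a) is not
$\widetilde O(M/\sqrt n)$. So the constant $1$ in \eqref{eq:intro} is sharp.

\begin{corollary}\label{cor:minimax}
Take $T=e^n$. Let $\mathcal R(m,n)$ be the infimum of the numbers $r$ for which some rule satisfies
$L_\D(\check t)\le\min_\T L_\D+r$ with probability at least $1-1/(100n)$, for every $\D$ on
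$\R^m\times[-M,M]$. Then
\[
\frac Mc\Big(\frac{\min(m,n)}n+\frac1{\sqrt n}\Big)\le\mathcal R(m,n)\le
\frac{3M\min(m,n)}n+\frac{cM\ln^2(2n)}{\sqrt n}.
\]
\end{corollary}

The upper bound is \eqref{eq:oracle} with $\gamma=\eta=1$. For the lower bound, use (b), and use
(a) with $\kappa=0$ on a subspace of dimension $\min(m,n)$. If this dimension is below $m_0$, then
(b) suffices.

\subsection{Size of the generalization loss}

One may prefer a criterion that uses only $L_S$ and the eigenvalues.

\begin{proposition}\label{prop:gap}
On the event \eqref{eq:band} with $\gamma=\eta=1$,
\[
|L_\D(t)-L_S(t)|\le12M\Big(\frac{d(t)}n\Big)^{2/3}+\epsilon\qquad\text{for all }t\in\T .
\]
\end{proposition}

Hence a minimizer of $L_S+12M(d/n)^{2/3}$ on $\T$ has population loss at most
$\min_\T\{L_\D+24M(d/n)^{2/3}\}+2\epsilon$. Example~\ref{ex:sharp} shows that the exponent in
Proposition~\ref{prop:gap} cannot be increased. This is why $L^\sharp$ is built from the $u_i$
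and not from the $v_i$.

\subsection{Beneficial early stopping}

By \eqref{eq:band}, the observable condition
\[
L^\sharp(\hat t)+2\epsilon<\widetilde L_S(\infty)-\eta M\operatorname{rank}(H)/n
\]
implies $L_\D(\hat t)<L_\D(\infty)$. This compares the two true losses, which a comparison of two
upper bounds cannot do. For $\gamma=1$, Appendix~\ref{app:A} gives
\begin{equation}\label{eq:infty}
\widetilde L_S(\infty)=\frac1n\sum_{i=1}^n
\min\big(|[(I-KK^\dagger)\mathbf y]_i|,\ M[I-KK^\dagger]_{ii}\big).
\end{equation}

\section{Examples}

In the examples $M=1$, $T=e^n$ and $n\to\infty$. The vectors $e_k$ form the canonical basis.

\begin{example}[two scales]\label{ex:fail}
Let $y=1$, and let $h$ equal $e_1$ or $e_2/\sqrt n$ with probability $1/2$ each. Take
$C=\sup\|h\|=1$. With probability tending to one, the two counts $n_1,n_2$ are at least $n/4$. The
two predictions are $f_1=1-e^{-n_1t}$ and $f_2=1-e^{-n_2t/n}$, so \eqref{eq:M} holds at all times.
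We have $L_\D=1-(f_1+f_2)/2$ and
\[
L_\D^*=\frac{n_1}n(1-f_1)+\frac{n_2}n(1-f_2)+2\sqrt{f_1^2/n+f_2^2}\ \ge\ \frac{n_2}n+f_2 .
\]
At $t_0=1/\sqrt n$ we have $f_2\le1/\sqrt n$ and $L_\D^*\le n_2/n+5/\sqrt n$. Therefore
$f_2(t)\le5/\sqrt n$ whenever $t\le t_0$ or $L_\D^*(t)\le L_\D^*(t_0)$. This covers $t^+$, $t^*$
and every global minimizer of $L_\D^*$. All these times have $L_\D\ge1/2-3/\sqrt n$. On the other
hand $L_\D(\infty)=0$ and $d\le2$, so $L_\D(\hat t)=\widetilde O(1/\sqrt n)$.
\end{example}

\begin{example}[high dimension]\label{ex:high}
Take $\gamma=\eta=1/\ln n$. By Proposition~\ref{prop:analytic}, $w_i(t)\ge1/(1+t\|h_i\|^2)$. Hence
$d_\gamma(t)=0$ as long as $t\max_i\|h_i\|^2\le\ln n-1$. The regret against all such times in $\T$
is at most $2/\ln n+\widetilde O(1/\sqrt n)$, whatever $m$ is. If $\max_i\|h_i\|^2=O(n)$, this
covers every horizon $t=O(1/n)$. An instance is the Gaussian mixture studied by \citet{HBBF}, with
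$m/n$ tending to any constant, smaller or larger than $1$.
\end{example}

\begin{example}[the exponent $2/3$]\label{ex:sharp}
Let $b_1,b_2,b_3$ be an orthonormal basis of $\R^3$ whose vectors all have first coordinate
$1/\sqrt3$. Put $\Sigma=\sum_kk\,b_kb_k^\top$ and $\xi=(-b_1+3b_2-2b_3)/8$, so that $\xi_1=0$ and
$\|\xi\|<1/2$. Fix a small $\mu>0$. A point has type $k$ with probability $\mu_k$, where
$\mu_1=\mu$ and $\mu_2=\mu_3=(1-\mu)/2$. Its output is $-\xi_k/\sqrt{\mu_k}\in[-1,1]$, and its
first three input coordinates are $\Sigma^{1/2}e_k/\sqrt{\mu_k}$. There are $n^3$ further
coordinates. They vanish, except that a point of type $1$ has the value $\mu^{1/4}\sqrt n$ in one
of them, chosen uniformly.

With probability tending to one, these private coordinates are distinct in the sample. All $n_k$
sample points of type $k$ then have the same error $v_k$. In the time $s=nt$, the vector
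$f=(\sqrt{\mu_k}\,v_k)_{k\le3}$ solves
\[
f'=-(\Sigma W+\sqrt\mu\,e_1e_1^\top)f,\qquad f(0)=\xi,\qquad
W=\operatorname{diag}\big(n_k/(n\mu_k)\big),
\]
and $W\to I$ in probability. The solution of $f'=-\Sigma f$ has first coordinate
$e^{-s}(1-e^{-s})(2e^{-s}-1)/(8\sqrt3)$. It changes sign at $\ln2$, and its integral up to $\ln2$
is $1/(192\sqrt3)>1/400$. By continuity, for small $\mu$ and $W$ near $I$, there is
$s_0\in[1/2,1]$ with $f_1(s_0)=0$ and $\int_0^{s_0}f_1\ge1/400$.

At $t=s_0/n$ the training error on type $1$ is zero. The private coordinate contributes
$-\int_0^{s_0}f_1$ to each of these predictions. A new point of type $1$ with an unseen coordinate
therefore has error at least $1/400$. Types $2$ and $3$ contribute $o(1)$ to $L_\D-L_S$. Also $H$
is the sum of a positive semidefinite matrix of rank $3$ and a diagonal matrix of trace
$n_1n\sqrt\mu$, so $d(t)\le3+n_1\sqrt\mu$. With probability tending to one,
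\[
L_\D(t)-L_S(t)\ge\mu/500\qquad\text{and}\qquad d(t)/n\le2\mu^{3/2}.
\]
As $\mu$ is arbitrarily small, Proposition~\ref{prop:gap} fails for every exponent above $2/3$,
whatever the constant.
\end{example}

\section{Final Remarks}

The time $\hat t$ is computed from the spectral decomposition of the Gram matrix, and its regret
is minimax optimal up to logarithms in every dimension. The result has limits. We have not
optimized the constant or the logarithms in $\epsilon$, and we treat the flow rather than discrete
gradient descent. Proposition~\ref{prop:lower}(a) uses the cap on the loss, so better rates may be
possible if \eqref{eq:M} holds along the whole path. It also concerns events of probability of
order $m^{-1/2}$, and does not determine the expected regret when $\sqrt n\ll m\ll n$. Finally,
the rule applies to the last layer of a network whose features were learned on other data.
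Features learned on $S$ itself are not covered.

\appendix

\section{Proof of Proposition \ref{prop:analytic}}\label{app:A}

In all the proofs we divide the outputs by $M$, so that $M=1$. When $t\in(0,\infty)$ is fixed, we
also replace each input $h$ by $\sqrt t\,h$ and the time by $1$. This preserves the predictions,
the $w_i$ and $d$.

Fix points $(h_i,y_i)_{i\in[N]}$ with $|y_i|\le1$. From now on $S$ denotes a subset of $[N]$. Let
$A_S=\sum_{j\in S}h_jh_j^\top$, and let $a_S$ be the flow on $S$ at time $1$. For
$z\in\mathcal C$ and any $i\in[N]$ put
\begin{gather*}
a_S^z=(A_S+zI)^{-1}\sum_{j\in S}y_jh_j,\qquad r_i(S)=h_i^\top a_S^z-y_i,\\
u_i(S)=h_i^\top a_{S\setminus i}-y_i,\qquad
w_i(S)=\big(1+h_i^\top(A_{S\setminus i}+I)^{-1}h_i\big)^{-1}.
\end{gather*}
Let $G^S=z(H_S+zI)^{-1}$, where $H_S$ is the Gram matrix of $S$. The dependence of $r_i$ and $G^S$
on $z$ is implicit. For $i,j\in S$ we have $G^S_{ij}=1_{i=j}-h_i^\top(A_S+zI)^{-1}h_j$ and
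$r_i(S)=-\sum_{j\in S}G_{ij}^Sy_j$. By the Sherman--Morrison formula, $G^S_{ii}=w_i(S)$ at $z=1$.
This is the second claim of the proposition.

The normal equations give, for $S'\subset S$,
\begin{equation}\label{eq:block}
a_{S'}^z-a_S^z=(A_{S'}+zI)^{-1}\sum_{j\in S\setminus S'}h_jr_j(S)
=(A_S+zI)^{-1}\sum_{j\in S\setminus S'}h_jr_j(S').
\end{equation}

\begin{lemma}\label{lem:G}
Let $z\in\mathcal C$, $G=G^S$, $r=(r_j(S))_{j\in S}$ and $i\in S$. Then
\begin{equation}\label{eq:G}
\|r\|\le2\sqrt{|S|},\quad|G_{ii}|\ge\frac{w_i(S)}2,\quad|1-G_{ii}|\le2(1-w_i(S)),\quad
\sum_{j\in S}|G_{ij}|^2\le4\min(1,|G_{ii}|).
\end{equation}
Moreover, with $j\in S\setminus i$ in the last two identities,
\begin{equation}\label{eq:del}
r_i(S\setminus i)=\frac{r_i}{G_{ii}},\qquad
r_i(S\setminus j)=r_i-\frac{G_{ij}r_j}{G_{jj}},\qquad
G_{ii}^{S\setminus j}=G_{ii}-\frac{G_{ij}^2}{G_{jj}}.
\end{equation}
\end{lemma}

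\begin{proof}
Since $|\arg z|\le2\pi/3$ and $|z|\ge1$, every $\lambda\ge0$ satisfies
\begin{equation}\label{eq:sector}
|z+\lambda|\ge(|z|+\lambda)/2\ge(1+\lambda)/2 .
\end{equation}
Let $(\lambda_k,P_k)$ be the eigenpairs of $H_S$, and put $\zeta_k=z/(z+\lambda_k)$ and
$p_k=(P_k)_i^2$. Then $1/(1+\lambda_k)\le|\zeta_k|\le2$, which gives the bound on $\|r\|$. The
argument of $\zeta_k$ lies between $0$ and $\arg z$, hence within $\pi/3$ of $(\arg z)/2$. Thus
\[
|G_{ii}|=\Big|\sum_kp_k\zeta_k\Big|\ge\frac12\sum_kp_k|\zeta_k|\ge\frac{w_i(S)}2 .
\]
The last two bounds in \eqref{eq:G} follow from $1-G_{ii}=\sum_kp_k\lambda_k/(z+\lambda_k)$ and
$\sum_j|G_{ij}|^2=\sum_kp_k|\zeta_k|^2\le2\sum_kp_k|\zeta_k|$. The first two identities in
\eqref{eq:del} follow from the last expression in \eqref{eq:block}, with one point deleted. The
third is the Schur complement formula for $G=(I+H_S/z)^{-1}$.
\end{proof}

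The complex measure $\nu(dz)=e^z\,dz/(2\pi\mathrm iz)$ on $\mathcal C$ has total variation at most
$2e/3+2e^{-1/2}/\pi<3$. By the residue theorem, $\int d\nu=1$ and
$\int(z+\lambda)^{-1}d\nu=\int_0^1e^{-s\lambda}ds$ for $\lambda\ge0$. Hence
\begin{equation}\label{eq:mix}
a_S=\int a_S^z\,d\nu,\qquad u_i(S)=\int r_i(S\setminus i)\,d\nu .
\end{equation}
Together with the first identity in \eqref{eq:del}, this proves the proposition. \qed

\medskip
At $z=1$ that identity reads $r_i(S)=w_i(S)r_i(S\setminus i)$. As $t\to\infty$, ridge regression
with parameter $1/t$ and GF both tend to the least-norm solution. So
$v_i(\infty)=w_i(\infty)u_i(\infty)$, which gives \eqref{eq:infty}.

\section{Proof of Proposition \ref{prop:main}}

We first keep $N\ge2$ points fixed and draw $S\subset[N]$ uniformly. Let $\sigma_i=1$ if $i\in S$
and $\sigma_i=-1$ otherwise. Let $\phi:\R\to[0,1]$ be $1$-Lipschitz, and put
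\[
g_i(S)=\min(\gamma,w_i(S))\,\phi(u_i(S)),\qquad d(S)=\tr\big(A_S(A_S+I)^{-1}\big).
\]
The function $g_i$ does not depend on $\sigma_i$. We have $0\le g_i\le w_i\le1$ and
\begin{equation}\label{eq:lip}
|g_i(S)-g_i(S')|\le|w_i(S)-w_i(S')|+w_i(S')\,|u_i(S)-u_i(S')| .
\end{equation}

\begin{lemma}\label{lem:rad}
For $p\ge\max(1,\ln N)$, with probability at least $1-4e^{-p}$,
\[
\sum_{i=1}^N\sigma_ig_i(S)\le cp^{3/2}\sqrt N+cpN^{1/4}\sqrt{d(S)} .
\]
\end{lemma}

\begin{proof}
We split the points into heavy and light ones, independently of $S$, and treat the two sums by
different arguments. Restricting to the span of the inputs, we may assume $m\le N$.

\medskip\noindent\emph{Step 1: heavy and light points.}
Let $\tau=1/(128p)$. The function
\[
s\mapsto\ln\det\Big(I+\sum_is_ih_ih_i^\top\Big)-\tau\sum_i\ln s_i
\]
tends to infinity when some $s_i\to0$, so it has a minimizer $s\in(0,1]^N$. Put
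$Q=I+\sum_is_ih_ih_i^\top$ and $x_i=Q^{-1/2}h_i$. The first-order conditions say that
$s_i\|x_i\|^2\le\tau$, with equality if $s_i<1$. Let $\cJ=\{i:s_i<1\}$ be the heavy points and
$\cI=[N]\setminus\cJ$ the light points. Then
\begin{equation}\label{eq:light}
\|x_i\|^2\le\tau\quad(i\in\cI),\qquad\sum_{i\in\cI}x_ix_i^\top\preceq I .
\end{equation}
The matrix $\tilde A=\sum_{i\in S}s_ih_ih_i^\top$ satisfies $\tilde A\preceq A_S$ and
$\tilde A+I\preceq Q$. Hence
\[
d(S)\ge\tr\big(\tilde A(\tilde A+I)^{-1}\big)\ge\tr(\tilde AQ^{-1})\ge\tau|\cJ\cap S| .
\]
By Hoeffding's inequality, $|\cJ\cap S|\ge|\cJ|/2-\sqrt{p|\cJ|/2}\ge|\cJ|/4-p/2$ with probability
at least $1-e^{-p}$. On that event,
\begin{equation}\label{eq:J}
|\cJ|\le512\,p\,d(S)+2p .
\end{equation}

\medskip\noindent\emph{Step 2: a weighted bound on influences.}
We claim that, for every $S$ and every $i\in[N]$,
\begin{equation}\label{eq:infl}
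\sum_{j\in S\setminus i}w_j(S)\,|g_i(S)-g_i(S\setminus j)|\le145\sqrt N .
\end{equation}
Adding $i$ to $S$ does not change $g_i$ and does not decrease $w_j$. So assume $i\in S$, and apply
\eqref{eq:lip} with $S'=S\setminus j$. By \eqref{eq:del} at $z=1$,
\[
\sum_{j\in S\setminus i}w_j(S)\,|w_i(S)-w_i(S\setminus j)|=\sum_{j\in S\setminus i}G_{ij}^2\le1 .
\]
For general $z\in\mathcal C$, \eqref{eq:del} gives
\[
r_i(S\setminus\{i,j\})-r_i(S\setminus i)
=\frac{G_{ij}^2r_i/G_{ii}-G_{ij}r_j}{G_{jj}\,G_{ii}^{S\setminus j}} .
\]
By \eqref{eq:G}, the denominator has modulus at least $w_j(S)w_i(S\setminus j)/4$. By \eqref{eq:G}
and Cauchy--Schwarz, the moduli of the numerators sum over $j$ to at most
$4|r_i|+2\|r\|\le12\sqrt N$. Integrating as in \eqref{eq:mix},
\[
\sum_{j\in S\setminus i}w_j(S)\,w_i(S\setminus j)\,|u_i(S)-u_i(S\setminus j)|\le144\sqrt N .
\]
This proves \eqref{eq:infl}.

\medskip\noindent\emph{Step 3: the sum over heavy points.}
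Let $X(S)=\sum_{i\in\cJ}\sigma_ig_i(S)$. For $j\in S\cap\cJ$,
\[
X(S)-X(S\setminus j)=2g_j(S)+\sum_{i\in\cJ\setminus j}\sigma_i\big(g_i(S)-g_i(S\setminus j)\big).
\]
Using $g_j\le w_j$ and \eqref{eq:infl}, we get for every $S$
\[
\sum_{j\in S\cap\cJ}g_j(S)\,|X(S)-X(S\setminus j)|\le V:=147|\cJ|\sqrt N .
\]
Recall that $g_j$ is nonnegative and does not depend on $\sigma_j$, and that
$e^x-e^{x'}\le(x-x')e^x$. For $\theta\ge0$ it follows that
\[
\E[Xe^{\theta X}]=\E\sum_{j\in S\cap\cJ}g_j(S)\big(e^{\theta X(S)}-e^{\theta X(S\setminus j)}\big)
\le\theta V\,\E e^{\theta X}.
\]
Hence $\E e^{\theta X}\le e^{\theta^2V/2}$, and $X\le\sqrt{2pV}$ with probability at least
$1-e^{-p}$. Together with \eqref{eq:J}, this gives
\begin{equation}\label{eq:heavy}
\sum_{i\in\cJ}\sigma_ig_i(S)\le cpN^{1/4}\sqrt{1+d(S)}
\end{equation}
with probability at least $1-2e^{-p}$.

\medskip\noindent\emph{Step 4: deleting a random set of light points.}
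Let $k=\lceil\log_2N\rceil$. For $l\in[k]$, let $B=B_l$ contain each element of $\cI$ with
probability $\beta=2^{-l}$, independently of one another and of $S$. We claim that, with
probability at least $1-e^{-p}$ over $S$,
\begin{equation}\label{eq:noise}
\E_{B_l}\sum_{i\in\cI}\big(g_i(S\setminus B_l)-g_i(S)\big)^2\le cN2^{-l}
\qquad\text{for all }l\in[k].
\end{equation}

Call $S'$ \emph{regular} if $A_{S'}+I\succeq Q/8$. We use the matrix Chernoff inequality
\citep{Tropp}: if $Y$ is a sum of independent positive semidefinite $m\times m$ matrices of norm
at most $\tau$, and $\E Y\succeq\mu I$, then
$\PP(\lambda_{\min}(Y)\le\mu/2)\le me^{-\mu/(8\tau)}$. Apply it to
\[
Y=Q^{-1}+\sum_{i\in S\setminus B}s_ix_ix_i^\top\preceq Q^{-1/2}(A_{S\setminus B}+I)Q^{-1/2},
\]
after splitting $Q^{-1}$ into $\lceil1/\tau\rceil$ equal deterministic terms. The indices belong
to $S\setminus B$ independently, each with probability at least $1/4$, so $\E Y\succeq I/4$. Thus
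$S\setminus B$ is irregular with probability at most $Ne^{-4p}$. By Markov's inequality, with
probability at least $1-kN^2e^{-4p}\ge1-e^{-p}$ over $S$,
\[
\PP_{B_l}(S\setminus B_l\text{ is irregular})\le1/N\qquad\text{for all }l\in[k].
\]
Fix such an $S$. It is regular, because it contains a regular set. Put $S'=S\setminus B$.
Irregular sets $S'$ contribute at most $1\le2\beta N$ to \eqref{eq:noise}, and indices $i\in B$
contribute at most $\beta N$. Write $\E'$ for the expectation over $B$ restricted to the event
that $S'$ is regular.

Put $R_{S'}=Q^{1/2}(A_{S'}+zI)^{-1}Q^{1/2}$ and $q_i(S')=x_i^\top R_{S'}x_i$. For a regular set,
\eqref{eq:sector} gives $\|R_{S'}\|\le16$, so $|q_i(S')|\le16\tau\le1/2$ for $i\in\cI$. Let
$\Delta$ denote the change from $S$ to $S'$. By \eqref{eq:block} and the resolvent identity,
\[
\Delta r_i=x_i^\top R_{S'}\sum_{j\in S\cap B}r_j(S)\,x_j,\qquad
\Delta q_i=x_i^\top R_{S'}\sum_{j\in S\cap B}(x_j^\top R_Sx_i)\,x_j .
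\]
For any fixed $\xi\in\mathbb C^{\cI}$, \eqref{eq:light} gives
\[
\E_B\Big\|\sum_{j\in B}\xi_jx_j\Big\|^2
\le\beta\sum_{j\in\cI}|\xi_j|^2\|x_j\|^2+\beta^2\Big\|\sum_{j\in\cI}\xi_jx_j\Big\|^2
\le2\beta\|\xi\|^2 .
\]
Apply this first with $\xi_j=1_{j\in S}\,r_j(S)$, where $\|\xi\|^2\le4N$, and then with
$\xi_j=1_{j\in S}\,x_j^\top R_Sx_i$, where $\|\xi\|\le16$. Using \eqref{eq:light} again, we obtain,
uniformly in $z\in\mathcal C$,
\begin{equation}\label{eq:two}
\E'\sum_{i\in\cI}|\Delta r_i|^2\le c\beta N,\qquad\E'|\Delta q_i|^2\le c\beta\quad(i\in\cI).
\end{equation}
Now let $i\in\cI\setminus B$. If $i\in S$, then $r_i(S\setminus i)=r_i(S)/(1-q_i(S))$, and
$w_i(S)=1-q_i(S)$ at $z=1$. If $i\notin S$, then $r_i(S\setminus i)=r_i(S)$, and
$w_i(S)=1/(1+q_i(S))$ at $z=1$. The same formulas hold for $S'$. In both cases \eqref{eq:mix} and
\eqref{eq:lip} give, for regular $S'$,
\[
|\Delta g_i|\le|\Delta q_i|_{z=1}
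+\int\big(2|\Delta r_i|+4\cdot1_{i\in S}\,|r_i(S)|\,|\Delta q_i|\big)\,d|\nu| .
\]
Square, apply Cauchy--Schwarz to the integral, sum over $i$ and take $\E'$. By \eqref{eq:two} and
$\sum_{i\in S}|r_i(S)|^2\le4N$, the result is at most $c\beta N$. This proves \eqref{eq:noise}.

\medskip\noindent\emph{Step 5: the sum over light points.}
Let $U=(U_i)_{i\in\cI}$ be i.i.d.\ uniform on $[0,1)$ and independent of $S$. For $0\le l\le k$,
partition $\cI$ into at most $2^l$ \emph{cells}, according to the dyadic interval of length
$2^{-l}$ that contains $U_i$. Let $C_l(i)$ be the cell of $i$. Define vectors in $\R^\cI$ by
\[
g=(g_i(S))_i,\qquad g^l=(g_i(S\setminus C_l(i)))_i,\qquad g^{-1}=0 .
\]
For $l\ge1$, the sets $C_l(i)\setminus i$ and $B_l\setminus i$ have the same law. So on the event
\eqref{eq:noise},
\begin{equation}\label{eq:levels}
\E_U\|g^l-g\|^2\le cN2^{-l}\qquad(-1\le l\le k),
\end{equation}
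the cases $l=-1,0$ being trivial.

For a cell $C$ of level $l$, the coefficients $g_i^l-g_i^{l-1}$, $i\in C$, do not depend on
$(\sigma_j)_{j\in C}$. Given $U$ and the other signs, the ratio
\[
Z_C=\frac{\sum_{i\in C}\sigma_i(g_i^l-g_i^{l-1})}
{\big(\sum_{i\in C}(g_i^l-g_i^{l-1})^2\big)^{1/2}}\qquad(\text{with }0/0=0)
\]
is therefore a normalized Rademacher sum, and $\E e^{Z_C^2/4}\le\sqrt2$. There are at most $4N$
cells over all levels, so $Z=\max_C|Z_C|$ satisfies $\E e^{Z^2/4}\le6N$. By the inequalities of
Jensen and Markov, $\E_UZ^2\le4p+4\ln(6N)\le16p$ with probability at least $1-e^{-p}$ over $S$.
Telescoping, and applying Cauchy--Schwarz to the cells of each level, we get for every $U$
\[
\sum_{i\in\cI}\sigma_ig_i(S)\le\sqrt N\,\|g-g^k\|+Z\sum_{l=0}^k2^{l/2}\|g^l-g^{l-1}\| .
\]
The left side does not depend on $U$. Take $\E_U$, and use Cauchy--Schwarz and \eqref{eq:levels}.
With probability at least $1-2e^{-p}$, the left side is at most
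$c(k+1)\sqrt{pN}\le cp^{3/2}\sqrt N$. Adding \eqref{eq:heavy} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We return to the original time scale. For a sample $S'$ of at most $n$ points, with flow
$a_{S'}(t)$, put
\[
q=h^\top(A_{S'}+I/t)^{-1}h,\qquad
F_t(S';h,y)=\min\Big(1,\frac1{\gamma(1+q)}\Big)\,\phi\big(h^\top a_{S'}(t)-y\big).
\]

\emph{A fixed time.} Let $0<t<\infty$, and apply Lemma~\ref{lem:rad} to $N=2n$ i.i.d.\ points.
Here $g_i(S)=\gamma F_t(S\setminus i;h_i,y_i)$. Condition on $|S|=n$, an event of probability at
least $1/(2n+1)$. Then $S$ and its complement are independent i.i.d.\ samples of size $n$. By
Hoeffding's inequality, with probability at least $1-e^{-p}$,
\[
\sum_{i\notin S}F_t(S;h_i,y_i)\le n\,\E_{(h,y)\sim\D}F_t(S;h,y)+\sqrt{pn/2}.
\]
Divide the bound of Lemma~\ref{lem:rad} by $\gamma n$, and use
$x\sqrt d\le\eta d+x^2/(4\eta)$. We find that, for an i.i.d.\ sample of size $n$, with probability
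at least $1-13ne^{-p}$,
\begin{equation}\label{eq:fixed}
\frac1n\sum_{i\in S}F_t(S\setminus i;h_i,y_i)\le\E_{(h,y)\sim\D}F_t(S;h,y)
+\frac{\eta\,d(t)}n+\frac{cp^2}{\gamma^2\eta\sqrt n}.
\end{equation}
All terms converge as $t\to0$ or $t\to\infty$, the expectation by dominated convergence. By
Fatou's lemma, \eqref{eq:fixed} holds with the same probability at $t=0$ and at $t=\infty$.

\emph{All times.} We have $0\le t\,\partial_tq\le q$. Let $K'$ and $\mathbf y'$ be the inputs and
outputs of $S'$. Then
\[
|t\,h^\top\dot a_{S'}(t)|=|t\,h^\top e^{-tA_{S'}}K'^\top\mathbf y'|
\le\sqrt q\,\sup_{x\ge0}\sqrt{x(1+x)}\,e^{-x}\,\|\mathbf y'\|\le\sqrt{qn}.
\]
Since $\sqrt q/(1+q)\le1/2$, the function $F_t$ is $(2\sqrt n/\gamma)$-Lipschitz in $\ln t$. Also
$d(t)/n$ is $1$-Lipschitz in $\ln t$. Apply \eqref{eq:fixed} at $0$, at $\infty$ and on a grid of
$[1/T,T]$ with mesh $1/n$ in $\ln t$, for both $\phi=\psi$ and $\phi=1-\psi$. These are at most
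$12n\ln T$ events. Take $p=\ln(156n^2\ln T/\delta)$. With probability at least $1-\delta$,
\eqref{eq:fixed} then holds on all of $\T$ for both functions, with a larger $c$.

\emph{Conclusion.} By Proposition~\ref{prop:analytic}, the left side of \eqref{eq:fixed} is
$\frac1n\sum_i\omega_i\phi(u_i)$. On the right side, bound the weight in $F_t$ by $1$. The two
choices of $\phi$ give
\begin{equation}\label{eq:both}
\widetilde L_S\le L_\D+\frac{\eta d}n+\epsilon,\qquad
1-\frac{d_\gamma}n-\widetilde L_S\le1-L_\D+\frac{\eta d}n+\epsilon .
\end{equation}
These are the two halves of \eqref{eq:band}. Finally
$L_\D(\hat t)\le L^\sharp(\hat t)+\epsilon\le L^\sharp(t)+\epsilon$ for all $t\in\T$, which gives
\eqref{eq:oracle}.
\end{proof}

\section{Proof of Proposition \ref{prop:lower}}

\begin{proof}[Proof of (a)]
We build two families of distributions that the sample cannot tell apart. Interpolation is exact
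in the first and harmful in the second.

\emph{The two families.} Put $\zeta=(1-\kappa)/8$ and $b=\kappa+4\zeta=1-4\zeta$. Let
$x=e^Wx_0$, where $x_0\sim\mathcal N(0,I_{m-1})$ and $W$ is independent and uniform on an interval
of length $\ln(3/\zeta)/\zeta$. The vector $x$ has a symmetric density. Conditioning on $x_0$
shows that
\begin{equation}\label{eq:scalefree}
\PP(\zeta<|\theta^\top x|<3)\le\zeta\qquad\text{for all }\theta\in\R^{m-1}.
\end{equation}
For $\beta\in\R^{m-1}$, $s\ne0$ and $k\in\{0,1\}$, define $\D^k_{\beta,s}$ as follows. With
probability $1-m/n$, the point is $(0,0)$. Otherwise it is \emph{active}, and
\[
h=(x,\ \beta^\top x+s\xi),\qquad y=b .
\]
Here $\xi=1$ in family $1$, while $\xi\sim\mathcal N(0,1)$ is independent of $x$ in family $0$.
We have $L_\D=(m/n)\ell$, where $\ell$ is the mean loss on a new active point.

Let $\pi_j=e^{-j}j^j/j!$, which decreases in $j$. The sample has exactly $m$ active points with
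probability $\pi_m\pi_{n-m}/\pi_n\ge\pi_m\ge1/(3\sqrt m)$. We condition on this event. The active
inputs form the square matrix $[X,\ X\beta+s\boldsymbol\xi]$, where $X\in\R^{m\times(m-1)}$ has
full rank almost surely. Let $\mathbf n$ be a unit vector, chosen as a function of $X$, with
$X^\top\mathbf n=0$. Almost surely $\mathbf n^\top\boldsymbol\xi\ne0$, so the square matrix is
invertible. In family $1$ this forces $a(\infty)=(b/s)(-\beta,1)$, so that $L_\D(\infty)=0$ and
$d(\infty)=m$. In family $0$ we have $L_\D(0)=bm/n$ and $d(0)=0$.

It now suffices to find a prior on $(\beta,s)$ such that, with probability at least $1/20$,
$a(\check t)$ has $\ell\ge\kappa+\zeta$ in family $1$, or such that, with probability at least
$1/20$, it has $\ell\ge b+\zeta$ in family $0$. Some value of $(\beta,s)$ then has the same
property.

\emph{The prior.} Apart from the positions of the active points, the sample is equivalent to
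$(X,\hat\beta,\hat s)$, where
\[
\hat\beta=\beta+sX^\dagger\boldsymbol\xi,\qquad\hat s=s\,\mathbf n^\top\boldsymbol\xi .
\]
Under the prior $\Pi$, let $\beta\sim\mathcal N(0,R_1^2I)$, and let $s$ be independent and
symmetric, with $\ln|s|$ uniform on $[0,R_2]$. Given $(X,\boldsymbol\xi)$, the variable $\hat s$
is symmetric and $\ln|\hat s|$ is a translate of $\ln|s|$. Given $(X,\boldsymbol\xi,s)$, the vector
$\hat\beta$ is a translate of $\beta$. A fixed translation changes these laws by $o(1)$ in total
variation as $R_2\to\infty$ and $R_1\to\infty$, respectively.

Let $\mathbb Q_k$ be the law of $(X,\boldsymbol\xi,\hat\beta,\hat s)$ under which
$(X,\boldsymbol\xi)$ is as in family $k$ and $(\hat\beta,\hat s)\sim\Pi$ is independent of it. By
dominated convergence, we can choose $R_2$ and then $R_1$ so that the true law is within $1/80$ of
$\mathbb Q_k$ in total variation, for $k=0,1$. The quadruple determines $(\beta,s)$, and hence the
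loss of any predictor. So it is enough to obtain probability $1/16$ under $\mathbb Q_1$ or under
$\mathbb Q_0$. The sample has the same law under both.

\emph{The two cases.} Changing the signs of rows of $X$ preserves its law and changes the signs of
the corresponding entries of $\mathbf n$, up to a global sign. Thus $|\mathbf n^\top\mathbf 1|$ is
distributed as a mixture of absolute values of normalized Rademacher sums. By the Paley--Zygmund
inequality, $\mathcal E=\{|\mathbf n^\top\mathbf 1|\ge1/2\}$ has probability at least $3/16$. Write
$a(\check t)=(a',a_m)$ and $\alpha=a_ms=a_m\hat s/\mathbf n^\top\boldsymbol\xi$. One of the events
\[
\mathcal E_1=\mathcal E\cap\{|a_m\hat s|\le\zeta/2\},\qquad
\mathcal E_0=\mathcal E\setminus\mathcal E_1
\]
has probability at least $3/32$. Both depend only on the sample and the randomization of the rule.

Suppose it is $\mathcal E_1$, and work under $\mathbb Q_1$. On $\mathcal E_1$ we have
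$|\alpha|\le\zeta$. The error at a new active point is $(a'+a_m\beta)^\top x+\alpha-b$. By
\eqref{eq:scalefree}, $\ell\ge(1-\zeta)(b-2\zeta)\ge\kappa+\zeta$, as required.

Suppose it is $\mathcal E_0$, and work under $\mathbb Q_0$. The error at a new active point
$(x,\xi)$ is
\[
(a'+a_m\hat\beta)^\top x-b+\alpha\,(\xi-x^\top X^\dagger\boldsymbol\xi).
\]
Under $\mathbb Q_0$, the vector $\boldsymbol\xi$ is standard Gaussian and independent of the
sample, and $X^\dagger\mathbf n=0$. Given the sample, $\check t$, $\mathbf n^\top\boldsymbol\xi$
and $x$, the error is therefore Gaussian with variance $\alpha^2(1+q)$, where
$q=x^\top(X^\top X)^{-1}x$. On $\mathcal E_0$, it lies in $(-1,1)$ with conditional probability at
most
\[
\frac1{|\alpha|\sqrt{1+q}}\le\frac{2|\mathbf n^\top\boldsymbol\xi|}{\zeta\sqrt{1+q}} .
\]
Append the row $x^\top$ to $X$. The orthogonal projection onto the complement of the column space
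has rank $2$, and its last diagonal entry is $1/(1+q)$. By exchangeability of the rows,
$\E[1/(1+q)]=2/(m+1)$. Cauchy--Schwarz gives
\[
\E[(1-\ell)1_{\mathcal E_0}]\le\frac2\zeta\sqrt{\frac2{m+1}} .
\]
If $m\ge m_0=8192/\zeta^4$, Markov's inequality shows that $\mathcal E_0\cap\{\ell<1-\zeta\}$ has
probability at most $1/32$. Hence $\ell\ge1-\zeta\ge b+\zeta$ with probability at least $1/16$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $h=e_1$ and $y\in\{0,1\}$, with $\PP_\pm(y=1)=1/2\pm\Delta$ and $\Delta=1/(8\sqrt n)$. The
prediction is $f(t)=\bar y(1-e^{-nt})$, where $\bar y$ is the sample mean, and
$L_\D(t)=L_\D(0)\mp2\Delta f(t)$. The Kullback--Leibler divergence between the two laws of the
sample is $2n\Delta\ln\frac{1+2\Delta}{1-2\Delta}\le1/6$. By Pinsker's inequality, their total
variation distance is below $3/10$. Since $\PP_+(\bar y\ge1/2)\ge1/2$,
\[
\PP_+\big(\bar y\ge1/2,\ f(\check t)\le1/4\big)+\PP_-\big(f(\check t)>1/4\big)\ge1/5 .
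\]
On the first event $L_\D(\check t)\ge L_\D(\infty)+\Delta/2$. On the second,
$L_\D(\check t)\ge L_\D(0)+\Delta/2$.
\end{proof}

\section{Proof of Proposition \ref{prop:gap}}

\begin{proof}
With $\gamma=\eta=1$, \eqref{eq:both} gives $|L_\D-\widetilde L_S|\le2d/n+\epsilon$. Let
$0<t<\infty$ and $\rho_i=\int|r_i(S)|\,d|\nu|$. By \eqref{eq:G} and Minkowski's inequality,
$\sum_i\rho_i^2\le36n$. By \eqref{eq:G}, \eqref{eq:del} and \eqref{eq:mix},
\[
w_i|u_i-v_i|=w_i\Big|\int r_i(S)\,\frac{1-G_{ii}}{G_{ii}}\,d\nu\Big|\le4(1-w_i)\rho_i .
\]
Since $\min(1,x)\le x^{2/3}$ for $x\ge0$,
\[
|w_i\psi(u_i)-\psi(v_i)|\le(1-w_i)+\big(4(1-w_i)\rho_i\big)^{2/3}.
\]
H\"older's inequality with exponents $3/2$ and $3$ yields
\[
|\widetilde L_S-L_S|\le\frac dn+\Big(\frac{4d}n\Big)^{2/3}36^{1/3}
\le\frac dn+9\Big(\frac dn\Big)^{2/3}.
\]
This extends to $t=0$ and $t=\infty$ by continuity. As $d/n\le(d/n)^{2/3}$, the result follows.
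\end{proof}

\end{document}
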